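# AMPLIFICATION, INFLUENCE AND THE ATTAINABLE RATES OF NONLINEAR RECURSIVE DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cheng and Serfling showed that a δ-function density estimator keeps its polynomial rate of mean integrated squared error (MISE) when it is made recursive. We ask how far this extends to nonlinear estimators that adapt to smoothness. Let $\Lambda_n$ be the factor by which a recursion can amplify a discrepancy in its stored estimate, and let $\kappa_n$ be the total $L_1$ influence of the observations.

For Hölder classes with a tail restriction, we bound the maximal MISE from below in terms of $\Lambda_n\kappa_n^2$ and the MISE at one interior density, which must be heavy-tailed if the class is. For polynomial rates in its nontrivial range, the bound is attained up to logarithms with $\kappa_n=O(\log n)$. For bounded support and smoothness at least $1/4$, it is also attained, up to factors $n^\epsilon$, with polynomial influence. In that case, again up to such factors, two minimax rates $n^{-2\rho}$ and $n^{-2\rho'}$, $\rho<\rho'$, can be attained together exactly when $\Lambda_n\kappa_n^2$ may grow like $n^{\rho'-\rho}$.

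*Key phrases:* Recursive density estimation; adaptation; stability; lower bounds; tail restrictions.

## 1. Introduction and a coupling lemma

Let $X_1,X_2,\ldots$ be independent with density $f$ on the line. For a nonrandomized estimator $f_n$ with values in $L_2$, not necessarily a density, write $J(f,f_n)=E\|f_n-f\|_2^2$. Cheng and Serfling (1979) studied the estimator

$$\tilde f_n(x)=n^{-1}\sum_{i=1}^n\delta_i(x-X_i),\tag{1.1}$$

whose kernel form is due to Wolverton and Wagner (1969). They bounded its MISE by the Cesàro mean of the MISE of the nonrecursive version. They also stressed that a good choice of $\{\delta_i\}$ requires knowledge of $f$.

Without recursion, nonlinear estimators remove this requirement at no cost in rate (Efromovich (1985)). We show that they cannot do so while keeping two stability properties of (1.1).

Write $f_k(\mathbf x)$ for the estimate formed from the first $k$ entries of $\mathbf x$. The *amplification* $\Lambda_n$ is the least constant, at least 1, such that

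$$\|f_n(\mathbf x)-f_n(\mathbf y)\|_2\le\Lambda_n\|f_k(\mathbf x)-f_k(\mathbf y)\|_2\tag{1.2}$$

whenever $1\le k\le n$ and $x_i=y_i$ for all $i>k$. If $\Lambda_n$ is finite, then $f_n$ is determined by $f_{n-1}$ and $X_n$, so the estimator is recursive. Next, let $c_{ni}$ be the supremum of $\|f_n(\mathbf x)-f_n(\mathbf y)\|_1$ over samples differing only in place $i$. The *influence* is

$$\kappa_n=\max\Big\{1,\sum_{i=1}^nc_{ni}\Big\}.$$

For (1.1), $\Lambda_n=1$, and $\kappa_n$ is bounded if $\sup_i\|\delta_i\|_1<\infty$. The same is true of

$$f_n=H_n\big[(1-\gamma_n)f_{n-1}+\gamma_n\delta_n(\cdot-X_n)\big]$$

for any gains $\gamma_n\in[0,1]$ and any maps $H_n$, linear or not, that are nonexpansive in $L_1$ and $L_2$.

For linear recursions, the loss in the constant has been studied by Hall and Patil (1994) and by Mokkadem, Pelletier and Slaoui (2009). Comte and Marie (2019) select bandwidths by comparing several recursive estimates. Shamir (2014) and Quan and Lin (2022) obtain lower bounds by limiting the number of stored bits, which we leave unlimited.

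The closest lower bound in method is that of Chakraborty, Luo and Barber (2026), who combine bounded influence with a coupling of two samples. Our lemma couples a mixture over Assouad's hypercube with its center, block by block, in the sequential manner of Marton (1986). It uses (1.2) to start afresh after each block. Like the inequality of Brown and Low (1996), it turns a small risk at one point into a large risk elsewhere.

**LEMMA.** *Let $f_0\in L_2$ be a density. Let $g_1,\ldots,g_D$ have disjoint supports in an interval $I$ of length $T$, with*

$$\int g_\nu=0,\qquad |g_\nu|\le f_0,\qquad \int g_\nu^2/f_0\le 1/N.$$

*Put $f_\omega=f_0+\sum\omega_\nu g_\nu$ for $\omega\in\{-1,1\}^D$, and $G=\sum\|g_\nu\|_1$. Let $r_k^2=J(f_0,f_k)$, and let $R^2$ be the largest value of $J(f,f_n)$ among $f_0$ and the $f_\omega$. If $\Lambda_n$ and $\kappa_n$ are finite, then*

$$G/\sqrt T\le4R+8\Lambda_n\kappa_n^2N^{-1}\sum_{k<n}r_k.\tag{1.3}$$

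PROOF. Put $L=\lceil N/(2\kappa_n^2)\rceil$. Some residue class modulo $L$ has members $k_1<\cdots<k_{p-1}$ in $[1,n)$, possibly none, with

$$\sum_{l<p}r_{k_l}\le L^{-1}\sum_{k<n}r_k.$$

With $k_0=0$ and $k_p=n$, the blocks $(k_{l-1},k_l]$ have length at most $L$.

Take $\omega$ uniform and, given $\omega$, let $Y_1,\ldots,Y_n$ be a sample from $f_\omega$. Given only the earlier $Y$'s *in its own block*, $Y_i$ has density $p_i=f_0+\sum\hat\omega_\nu g_\nu$, where $\hat\omega_\nu$ is the conditional mean of $\omega_\nu$.

The quantity $E|\hat\omega_\nu|$ is the total variation distance between the laws of those earlier observations under $\omega_\nu=1$ and $\omega_\nu=-1$. We have

$$\int\big(\sqrt{f_0+g_\nu}-\sqrt{f_0-g_\nu}\big)^2\le2/N.$$

Convexity of total variation and the Hellinger bound for products therefore give

$$E|\hat\omega_\nu|\le\{2(L-1)/N\}^{1/2}\le1/\kappa_n.$$

Set $Z_i=Y_i$ with probability $\min\{1,f_0(Y_i)/p_i(Y_i)\}$. Otherwise draw $Z_i$ from the density proportional to $(f_0-p_i)_+$. Given the earlier $Y$'s and $Z$'s in its block, $Z_i$ has density $f_0$. Hence the $Z$'s of any one block are a sample from $f_0$, and

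$$P(Z_i\ne Y_i)=\tfrac12E\|p_i-f_0\|_1\le G/(2\kappa_n).\tag{1.4}$$

Let $X_1,\ldots,X_n$ be a sample from $f_0$, independent of all these variables. Let $V_l$ consist of the $X$'s up to time $k_l$ and the $Y$'s afterwards. Let $V_l'$ be $V_{l-1}$ with block $l$ replaced by the $Z$'s. Write $\|\cdot\|_I$ for the norm of $L_1(I)$, so that $\|\cdot\|_I\le\sqrt T\|\cdot\|_2$. By (1.4),

$$\sum_{l\le p}E\|f_n(V_{l-1})-f_n(V_l')\|_I\le G/2.$$

The sequences $V_l'$ and $V_l$ agree after time $k_l$, and up to that time each is a sample from $f_0$. Thus (1.2) gives

$$E\|f_n(V_l')-f_n(V_l)\|_I\le2\sqrt T\Lambda_nr_{k_l},\qquad l<p.$$

Finally, $E\|f_\omega-f_n(V_0)\|_I$ and $E\|f_n(V_p')-f_0\|_I$ are at most $\sqrt TR$. Since $\|f_\omega-f_0\|_I=G$, the triangle inequality yields

$$G\le2\sqrt TR+G/2+2\sqrt T\Lambda_nL^{-1}\sum_{k<n}r_k,$$

and (1.3) follows. □

## 2. On attainable pairs of rates for the MISE

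We first recall the rates available when $f$ is known to lie in a given class. Watson and Leadbetter (1963) obtain $n^{-1}\log n$ when the characteristic function decreases exponentially. Nadaraya (1974) obtains $n^{-2s/(2s+1)}$ under conditions on a derivative of even order $s$. Cheng and Serfling combine a Lipschitz condition with finiteness of

$$C_{f,q}=\sup_{t>0}t^q\int_{|x|>t}f.$$

For $q=\infty$, let $C_{f,\infty}$ be the least $t$ such that $[-t,t]$ supports $f$.

For $\beta>0$ and $0<q\le\infty$, let $\Sigma(\beta,q)$ consist of the densities whose Hölder norm of order $\beta$ and whose constant $C_{f,q}$ are both at most $M$. The Hölder norm is $\|f\|_\infty$ plus the Lipschitz constant of order $\beta-l$ of $f^{(l)}$, where $l=\lceil\beta\rceil-1$. Put

$$\rho=\begin{cases}\dfrac{\beta}{2\beta+1},&q\ge 1/(2\beta),\\[2ex]\dfrac{\beta(2q+1)}{2(\beta+1)(q+1)},&q<1/(2\beta).\end{cases}$$

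Up to logarithms, $n^{-2\rho}$ is the minimax rate found by Goldenshluger and Lepski (2014) under a closely related tail condition.

Call $f_0\in\Sigma(\beta,q)$ *interior* if both bounds by $M$ are strict and, in case $q<1/(2\beta)$, also $\liminf_{x\to\infty}x^{q+1}f_0(x)>0$. We take $M$ large enough that Student's density with $q$ degrees of freedom is interior when $q<\infty$, and a fixed smooth density of bounded support is interior when $q=\infty$. Below, $c$ and $C$ are positive constants depending only on the fixed parameters.

**THEOREM 1.** *Let $f_0$ be interior. There is $c>0$ such that, for every $n$ and every estimator with finite $\Lambda_n$ and $\kappa_n$,*

$$\sup_{f\in\Sigma(\beta,q)}J(f,f_n)\ge c\Big[\Lambda_n\kappa_n^2\Big(1+\sum_{k<n}J(f_0,f_k)^{1/2}\Big)\Big]^{-2\rho/(1-\rho)}.\tag{A}$$

PROOF. Fix a smooth $g\ne0$ supported in $(0,1)$ with integral zero. In an interval $I$ of length $T$ place $\lfloor T/h\rfloor$ disjoint translates of $ah^\beta g(x/h)$, where $a$ is a small constant. For large $N$, choose $I$ and $h$ as follows.

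- If $q\ge1/(2\beta)$, fix an interval $I$ on which $f_0$ is bounded away from zero, and put $h=N^{-1/(2\beta+1)}$.
- If $q<1/(2\beta)$, put $h=N^{-1/(\beta+1)}$ and $I=[T,2T]$, where $T^{-q-1}=h^\beta$. Then $f_0\ge ch^\beta$ on $I$.

In both cases the hypotheses of the lemma hold for small $a$. The perturbation changes the Hölder norm and $C_{f,q}$ by at most $Ca$, so every $f_\omega$ lies in $\Sigma(\beta,q)$. Moreover,

$$G/\sqrt T\ge c\sqrt Th^\beta\ge c_1N^{-\rho}.$$

Let $B\ge1$ denote the bracket in (A). By (1.3), $c_1N^{-\rho}\le4R+8B/N$. Taking $N=(CB)^{1/(1-\rho)}$ with $C$ large gives $R\ge c_1N^{-\rho}/8$. □

In particular, suppose that $\Lambda_n=O(n^u)$, $\kappa_n=O(n^v)$ and $J(f_0,f_n)=O(n^{-2b})$, where $u,v\ge0$ and $\rho<b<1/2$. Then

$$\sup_{\Sigma(\beta,q)}J(f,f_n)\ge cn^{-2m\rho},\qquad m=\frac{1+u+2v-b}{1-\rho}.\tag{B}$$

A power of $n$ is therefore lost whenever $u+2v<b-\rho$.

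We now show that (B) is sharp, even if the faster rate is demanded on a whole class. Take a bounded, compactly supported orthonormal wavelet basis $\{\psi_\nu\}$ with sufficiently many vanishing moments (Daubechies (1992)). Let $j=j(\nu)\ge0$ be the level of $\psi_\nu$, with the scaling functions included in level 0. At level $j$ the functions are bounded by $C2^{j/2}$, and their supports have length at most $C2^{-j}$ and bounded overlap. On $\Sigma(\beta,q)$, the coefficients $\theta_\nu=\int f\psi_\nu$ satisfy $|\theta_\nu|\le C2^{-j(\beta+1/2)}$.

Put $\beta'=b/(1-2b)$. Let $\Gamma(b,q)$ be the class of densities with

$$\sum_{j(\nu)=j}\theta_\nu^2\le M'2^{-2j\beta'}\quad(j\ge0),\qquad f(x)\le M'(1+|x|)^{-q-1}.$$

For $q=\infty$, the last condition is replaced by $f\le M'1_{[-M,M]}$. For large $M'$, this class contains Student's density when $q<\infty$, and it contains $\Sigma(\beta',\infty)$ when $q=\infty$.

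Write $[y]_t$ for $y$ clipped to $[-t,t]$, and put $S(y,t)=y-[y]_t$. Both operations act on vectors coordinatewise. Wavelet thresholding of densities goes back to Donoho, Johnstone, Kerkyacharian and Picard (1996). The next construction thresholds at every update, as in Langford, Li and Zhang (2009), and again on output, as in Xiao (2010).

**THEOREM 2.** *Let $u\ge0$ and $\rho+u<b<1/2$, and define $m$ by (B) with $v=0$. If $q\ne1/(2\beta)$, there is an estimator with $\Lambda_n\le n^u$, $\kappa_n=O(\log n)$ and*

$$\sup_{\Sigma(\beta,q)}J(f,f_n)=O(n^{-2m\rho}),\qquad\sup_{\Gamma(b,q)}J(f,f_n)=O(n^{-2b}).\tag{C}$$

*If $q=1/(2\beta)$, the same holds with an extra factor $\log n$ in both rates.*

PROOF. We may assume $q<\infty$, since $q=\infty$ can be replaced by any finite $q>1/(2\beta)$ after enlarging the constants. Note that $0<m<1$.

*Construction.* Choose $x_\nu$ in the support of $\psi_\nu$, and put

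$$N_k=k^m,\qquad\tau_{k\nu}^2=N_k^{-1}\max\big\{(1+|x_\nu|)^{-q-1},\,N_k^{-\beta/(\beta+1)}\big\}.$$

Let $\mathcal A_k=\{\nu:\tau_{k\nu}\le2^{-j(\beta+1/2)}\}$. If $2^j\le k^{1-2b}$, put $t_{k\nu}=0$. Otherwise put $t_{k\nu}=\tau_{k\nu}$ for $\nu\in\mathcal A_k$ and $t_{k\nu}=\infty$ for $\nu\notin\mathcal A_k$. These thresholds are nonincreasing in $k$. Suppressing $\nu$, define

$$z_0=0,\qquad z_k=S(z_{k-1}+\psi(X_k),t_k),\qquad\hat\theta_k=S(z_k/k,t_k)+k^{-u}[z_k/k]_{t_k}.$$

The estimator is $f_k=\sum_\nu\hat\theta_{k\nu}\psi_\nu$.

The update of $z$ is nonexpansive, and $\hat\theta_k$ is a function of $z_k/k$ with slopes in $[k^{-u},1]$. Hence $\Lambda_n\le n^u$. One observation changes each level of $f_n$ by at most $C/n$ in $L_1$. Only $O(\log n)$ levels are used, so $\kappa_n=O(\log n)$.

*Two sums.* Put $\sigma_\nu^2=\int\psi_\nu^2f$ and $N=N_k$. We claim that on $\Sigma(\beta,q)$,

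$$N^{-1}\sum_{\mathcal A_k}\sigma_\nu^2\le CN^{-2\rho},\qquad\sum_\nu\min(\theta_\nu^2,t_{k\nu}^2)\le CN^{-2\rho}.\tag{2.1}$$

The first bound will use only the tail condition, so it also holds on $\Gamma(b,q)$. In the second we may replace $t$ by $\tau$, because $|\theta_\nu|\le C\tau_{k\nu}$ outside $\mathcal A_k$.

Define $T_*$ by $T_*^{-q-1}=N^{-\beta/(\beta+1)}$. Divide the indices with $1+|x_\nu|\le T_*$ into dyadic groups $T\le1+|x_\nu|<2T$. The remaining indices form a last group, for which we put $T=T_*$. In each group define $h$ by $h^{2\beta+1}=T^{-q-1}/N$, so that $\tau_{k\nu}\asymp h^{\beta+1/2}$. At level $j$ of a group,

$$\sum\sigma_\nu^2\le C2^jT^{-q},\qquad\sum|\theta_\nu|\le C2^{j/2}T^{-q}.$$

Each group thus contributes at most $CT^{-q}/(Nh)=CTh^{2\beta}$ to the first expression in (2.1). To the second, a dyadic group contributes at most

$$C\sum_jT2^j\min(2^{-j},h)^{2\beta+1}\le CTh^{2\beta}.$$

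For the last group we multiply an $\ell_1$ bound by a uniform bound, as Cheng and Serfling do for their bias. This gives

$$C\sum_j2^{j/2}T^{-q}\min(2^{-j},h)^{\beta+1/2}\le CT^{-q}h^\beta=CTh^{2\beta}.$$

Since $Th^{2\beta}=T^{(1-2\beta q)/(2\beta+1)}N^{-2\beta/(2\beta+1)}$, summing over the groups proves (2.1). When $2\beta q=1$, the sum has an extra logarithmic factor, which carries through the rest of the proof.

*The rate on $\Sigma(\beta,q)$.* Run the recursion with $\theta$ in place of $\psi(X_k)$. Since the thresholds are nonincreasing, the result is

$$\bar z_n=\operatorname{sgn}(\theta)\sum_{k\le n}(|\theta|-t_k)_+.$$

Nonexpansiveness and independence give $E(z_n-\bar z_n)^2\le n\sigma^2$. Also $z_n=\bar z_n=0$ if $t_n=\infty$. For any set $V$ of indices, Minkowski's inequality therefore yields

$$\Big\{\sum_VE(z_n/n-\theta)^2\Big\}^{1/2}\le\Big\{\sum_{V,\ t_n<\infty}\frac{\sigma^2}n\Big\}^{1/2}+\frac1n\sum_{k\le n}\Big\{\sum_V\min(\theta^2,t_k^2)\Big\}^{1/2}.\tag{2.2}$$

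Furthermore,

$$|\hat\theta_n-\theta|\le2|z_n/n-\theta|+\min(|\theta|,t_n).\tag{2.3}$$

The indices with $t_n=0$ have $\sum\sigma^2/n\le Cn^{-2b}$. The first rate in (C) now follows from (2.1)–(2.3).

*The rate on $\Gamma(b,q)$.* Here $\sum\min(\theta^2,t_k^2)\le Ck^{-2b}$ and $\sigma^2\le CN_n\tau_n^2$. Let $U$ be the set of indices with $0<t_n<\infty$ and $|\theta|\le t_n/2$.

An index outside $U$ with $0<t_n<\infty$ has $\sigma^2/n\le C\theta^2$ and $2^j>n^{1-2b}$. By (2.2) and (2.3), the complement of $U$ therefore contributes $O(n^{-2b})$. Since also $\sum_U\theta^2=O(n^{-2b})$, it remains to bound $\sum_UE\hat\theta_n^2$.

Fix an index in $U$, and put $t=t_n$, $d=t/4$, $N=N_n$ and $\xi_k=\psi(X_k)-\theta$. Consider Lindley's queueing recursion

$$W_0=0,\qquad W_k=(W_{k-1}+\xi_k-d)_+.$$

By induction, $(z_k)_+\le(W_k-d)_+$ for $k\le n$. The definitions of $\mathcal A_n$ and $\tau_n$ give $2^{j/2}\le t^{-1/(2\beta+1)}\le Nt$. Hence $s=c/(Nt)$, with $c$ small, satisfies $s|\xi_k|\le1$ and $3s\sigma^2\le d$.

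Put $\Phi(y)=e^{y_+}-1-y_+$ and $Y=s(W_n-d)_+$. The variables $W_k$ increase stochastically, since they are distributed as the successive maxima of a random walk. Convexity, this monotonicity and Taylor's formula give, in turn,

$$E\Phi(Y)+sd\,E(e^Y-1)\le E\Phi(sW_n)\le E\Phi(sW_{n+1})\le E\Phi(Y)+\tfrac32s^2\sigma^2Ee^Y.$$

Thus $E(e^Y-1)\le3s\sigma^2/d$. The same argument applies to $-z_n$. For $y,a\ge0$ we have $(y-a)_+^2\le2s^{-2}e^{-sa}(e^{sy}-1)$, and so

$$E(|z_n|-a)_+^2\le Ce^{-sa}N\sigma^2.$$

Taking $a=0$ and $a=nt$, and using (2.1), we obtain

$$\sum_UE\hat\theta_n^2\le Cn^{-2}\big(n^{-2u}+e^{-cn^{1-m}}\big)N^{2-2\rho}=O(n^{-2b}).\qquad\square$$

Theorem 2 settles the role of amplification. The next result shows that the square on $\kappa_n$ is also correct. It exploits the fact that a signal can be detected before it can be estimated (Ingster (1987)), using a clipped quadratic statistic of the kind studied by Bickel and Ritov (1988).

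**THEOREM 3.** *Let $q=\infty$, $\beta\ge1/4$ and $\rho<b<1/2$. Let $u,v\ge0$ satisfy $u+2v\le b-\rho$, and define $m$ by (B). For every $\epsilon>0$ there is an estimator with $\Lambda_n=O(n^{u+\epsilon})$, $\kappa_n=O(n^{v+\epsilon})$ and*

$$\sup_{\Sigma(\beta,\infty)}J(f,f_n)=O(n^{-2m\rho+\epsilon}),\qquad\sup_{\Gamma(b,\infty)}J(f,f_n)=O(n^{-2b+\epsilon}).\tag{D}$$

PROOF. Put $\eta=\epsilon/3$, and let $k$ denote time. We treat each level $j$ separately and write $D=2^j$. Let $\boldsymbol\psi(x)$ be the vector of the at most $CD$ basis functions at this level whose supports meet $[-M,M]$, and let $\theta=E\boldsymbol\psi(X)$. Vector norms are written $|\cdot|_p$.

We have $|\boldsymbol\psi(x)|_1\le C\sqrt D$. Also $|\theta|_2\le CD^{-\beta}$ on $\Sigma=\Sigma(\beta,\infty)$, and $|\theta|_2\le CD^{-\beta'}$ on $\Gamma=\Gamma(b,\infty)$. We use sample means at finitely many low levels, so we may assume that $D$ is large.

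*The schedule.* We have $m\le1$ and $m(1-2\rho)\ge1-b-\rho>1-2b$. We can therefore fix

$$(2\beta+1)/m=a_0<a_1<\cdots<a_P=1/(1-2b)$$

with gaps at most $\eta$. The number $P$ does not depend on $D$. Stage $p$ uses the observations in $(n,3n]$, where $n=n_p=\lceil D^{a_p}\rceil$. For large $D$ the stages are disjoint.

The coefficient estimate $z$ starts at zero and changes at the end of each stage. After the last stage it follows the linear recursion

$$z_k=z_{k-1}+(\boldsymbol\psi(X_k)-z_{k-1})/k.\tag{2.4}$$

Within a stage put

$$N=n^m,\qquad R=N^{-\rho},\qquad\bar R=RD^\eta,$$

$$B=\lceil n^{1-m+2v}\rceil,\qquad L=\lfloor n/(2B)\rfloor,\qquad\zeta=L^{-1/2}\log^2D.$$

Then $D\le N^{1-2\rho}$ and $L\asymp Nn^{-2v}$. Also $2v\le b-1+m(1-\rho)<m(1/2-\rho)$, so $L$ exceeds $N^{1/2+\rho}$ by a power of $N$. Since $\rho\ge1/6$, it follows that

$$L\ge D,\qquad D/N\le R^2,\qquad\zeta^2\sqrt D=o(R^2).\tag{2.5}$$

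*One stage.* Round the entries of each $\boldsymbol\psi(X_i)$ toward zero to multiples of $1/n$. Let $A$ range over the $O(\log D)$ numbers $2^iN^{-1/2}$, $0\le i\le\log_2N$.

From the first half of the stage form $B$ consecutive blocks of length $2L$. In each block, let $\theta'$ and $\theta''$ be the means of the rounded vectors in its two halves, and compute

$$U_A=\big\langle[\theta']_{A+2\zeta},[\theta'']_{A+2\zeta}\big\rangle,\qquad\varphi_A=\min\{1,(U_A/R^2-1)_+\}.$$

Let $w_A$ be the average of $\varphi_A$ over the blocks.

From the second half of the stage compute the mean $\bar\theta$ of the rounded vectors, and put $\hat\theta=S(\bar\theta,n^{-1/2}\log^2D)$. At time $3n$ replace $z$ by

$$z^+=z+\sum_Aw_AF_A(\hat\theta-z),\qquad F_A(y)=\frac{[y]_{2A}-[y]_A}{\max\{1,|[y]_A|_2^2/\bar R^2\}}.\tag{2.6}$$

Write $\Delta$ for the numerator of $F_A$ and $Q=|[y]_A|_2^2$. Then $\Delta$ is coordinatewise nonexpansive in $y$, with $|\Delta|_1\le Q/A$ and $|\Delta|_2\le\sqrt Q$. Along any segment, almost everywhere, $|dQ|\le2A|dy|_1$ and $|dQ|\le2\sqrt Q\,|dy|_2$. Consequently

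$$|F_A|_1\le\bar R^2/A,\qquad|F_A|_2\le\bar R,\qquad F_A\text{ is 3-Lipschitz in }\ell_1\text{ and in }\ell_2.\tag{2.7}$$

*Making the estimator recursive.* The unfinished computations must be stored in the estimate itself. Take orthonormal vectors $e_\pi$ indexed by the countably many finite strings $\pi$ of rounded vectors. For $n<k<3n$ define the *record*

$$\chi=\bar R\,(w,\ \alpha e_\pi).$$

Here $w$ is the vector of the sums $B^{-1}\sum\varphi_A$ over the completed blocks. For $k<2n$, put $\alpha=1/B$, and let $\pi$ list the rounded vectors of this stage not belonging to a completed block. For $k\ge2n$, put $\alpha=|w|_1$, and let $\pi$ list the rounded vectors after time $2n$. Outside the stages put $\chi=0$.

At time $k$, choose one wavelet from each unused level above $k$. Embed the orthogonal sum of the records of all levels isometrically in the closed span of these wavelets. A unit vector of this span has $L_1$ norm at most $C2^{-k/2}$.

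The estimate $f_k$ is the wavelet series with coefficients $z$, plus the embedded records, each multiplied by its own $n^{-u}$. Only $O(\log k)$ levels have begun their stages by time $k$, and they all have $D\le k$.

*The error.* The densities in both classes are bounded. Thus, for a fixed vector $a$, the variable $\langle a,\boldsymbol\psi(X)\rangle$ has variance at most $C|a|_2^2$ and modulus at most $C\sqrt D|a|_2$. Rounding changes it by at most $C|a|_2/n$. Since $L\ge D$, Bernstein's inequality gives

$$P\{|\langle a,\theta'-\theta\rangle|>\zeta|a|_2\}\le2e^{-c\log^2D}.\tag{2.8}$$

The same holds for $\theta''$, and for $\bar\theta$ with $n$ in place of $L$. We use (2.8) only polynomially many times in $D$. Up to time $3n_P$, the quantities $k$, $|z|_2$ and $\|\chi\|$ are also polynomially bounded in $D$. The exceptional events therefore contribute negligibly to both risks, and we exclude them.

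Applying (2.8) to the coordinate vectors shows that all coordinates of $\theta'-\theta$ and $\theta''-\theta$ are at most $\zeta$ in modulus. A coordinate with $|\theta_\nu|>A+\zeta$ then contributes between $A^2$ and $4\theta_\nu^2$ to $U_A$.

On the set $K$ of the other coordinates no clipping occurs. Apply (2.8) with $a=\theta_K$ and, conditionally on $\theta'$, with $a=(\theta'-\theta)_K$. The contribution of $K$ is then within $2\zeta|\theta_K|_2+C\zeta^2\sqrt D$ of $|\theta_K|_2^2$. By (2.5), in every block,

$$\tfrac12|[\theta]_A|_2^2-o(R^2)\le U_A\le4|\theta|_2^2+o(R^2).\tag{2.9}$$

Let $f\in\Gamma$. In every stage $|\theta|_2\le Cn^{-b}=o(R)$, so all the $\varphi_A$ vanish. Thus $z=0$ throughout the stages, and

$$n^{-u}\|\chi\|\le n^{-u}\bar R/B\le n^{-b}D^\eta.$$

The levels with $k\le3n_P$ have $D\ge ck^{1-2b}$. Together they contribute $O(k^{-2b+3\eta})$ to the MISE.

Now let $f\in\Sigma$. Each coordinate of $\hat\theta$ lies between 0 and the corresponding coordinate of $\theta$, and $|\hat\theta-\theta|_2\le CR\log^2D$. Each coordinate of $z^+$ lies between those of $z$ and $\hat\theta$. By induction, $z$ lies coordinatewise between 0 and $\theta$. Hence $y=\hat\theta-z$ satisfies $|y_\nu|\le|\theta_\nu|$.

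We claim that at the end of every stage

$$|z^+-\theta|_2\le CR\log^2D.\tag{2.10}$$

In stage 0 we have $|y|_2\le CD^{-\beta}\le\bar R$. In a later stage, $|y|_2\le\bar R$ follows from (2.10) for the preceding stage, since consecutive values of $R$ have ratio at most $CD^{\eta/2}$. All denominators in (2.6) therefore equal 1, and

$$\hat\theta-z^+=[y]_{N^{-1/2}}+\sum_A(1-w_A)\big([y]_{2A}-[y]_A\big).$$

The first term has norm at most $CR$, by (2.5). If $w_A<1$, then (2.9) forces $|[\theta]_A|_2<3R$, so the corresponding summand has norm at most $3R$. This proves (2.10).

The levels that have not finished stage 0 have $D\ge ck^{m/(2\beta+1)}$, so their total squared coefficient error is $O(k^{-2m\rho})$. A level with $3n_0\le k\le3n_P$ has coefficient error $O(k^{-m\rho}D^\eta)$, by (2.10). Every record has norm at most $C\bar R\log D$. The levels with $k\le3n_P$ therefore contribute $O(k^{-2m\rho+3\eta})$.

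For $k>n_*=3n_P$, recursion (2.4) gives

$$E|z_k-\theta|_2^2\le(n_*/k)^2E|z_{n_*}-\theta|_2^2+CD/k,$$

and $D/k\le k^{-2b}$. Summing over these remaining levels completes the proof of (D).

*The influence.* An observation in the first half of a stage affects one block, where it changes $U_A$ by at most $C(A+2\zeta)\sqrt D/L$. It therefore changes $w_A$ by at most $C(A+2\zeta)\sqrt D/(nR^2)$. Since $\zeta/A\le Cn^v\log^2D$, (2.7) bounds the $\ell_1$ change in $z^+$ by

$$Cn^{v-1}D^{1/2+2\eta}\log^3D.$$

An observation in the second half changes $z^+$ by at most $Cn^{-1}\sqrt D\log D$. Each of the at most $P$ later stages multiplies these changes by at most $C\log D$. Recursion (2.4) contracts them, and each of its own observations has effect at most $C\sqrt D/k$.

Passing from $\ell_1$ to $L_1$ gives a factor $CD^{-1/2}$, and the embedded records are exponentially small in $L_1$. Summing over observations and levels gives $\kappa_k=O(k^{v+3\eta})$.

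*The amplification.* Take two samples that agree after time $k$, and mark the second by a star. For one level, let $d$ be the distance between $(z,\chi)$ and $(z^*,\chi^*)$ at time $k$. We show that the distance is at most $Cd\log D$ through the end of the current stage, or of the next stage if none is in progress.

First suppose $k<2n$. If $\pi=\pi^*$, or if the stage has not begun, then $w-w^*$ does not change. If $\pi\ne\pi^*$, then $d\ge\bar R/B$, and each coordinate of $w-w^*$ changes by at most $1/B$. In both cases $\bar R|w-w^*|_1\le Cd\log D$ throughout, and the records obey the same bound. The second halves of the stage agree, so $\hat\theta=\hat\theta^*$. By (2.7),

$$|z^+-z^{*+}|_2\le C|z-z^*|_2\log D+\bar R|w-w^*|_1\le Cd\log D.$$

Next suppose $2n\le k<3n$. The distance is then constant until time $3n$. If $\pi=\pi^*$, the last display applies again. If $\pi\ne\pi^*$, then $d\ge\bar R\max(|w|_1,|w^*|_1)$, and

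$$|z^+-z^{*+}|_2\le|z-z^*|_2+\bar R(|w|_1+|w^*|_1)\le3d.$$

Recursion (2.4) is a contraction, so the distance never exceeds $(C\log D)^{P+1}d$. Levels not yet started at time $k$ never differ. All components of $f_k$ are orthogonal, and the records are scaled by factors between $k^{-u}$ and 1. Hence the amplification from time $k$ to any later time is $O(k^{u+\eta})$. □

Theorems 1 and 3 together determine the cost of adapting to two degrees of smoothness.

**COROLLARY.** *Let $1/4\le\beta<\beta'$ and $u,v\ge0$. Put $\rho=\beta/(2\beta+1)$ and $\rho'=\beta'/(2\beta'+1)$. The following are equivalent.*

(i) *For every $\epsilon>0$, some estimator with $\Lambda_n=O(n^{u+\epsilon})$ and $\kappa_n=O(n^{v+\epsilon})$ has maximal MISE $O(n^{-2\rho+\epsilon})$ on $\Sigma(\beta,\infty)$ and $O(n^{-2\rho'+\epsilon})$ on $\Sigma(\beta',\infty)$.*

(ii) $u+2v\ge\rho'-\rho$.

PROOF. Given (i), apply (A) at a smooth density interior to both classes and let $\epsilon\to0$. This gives $1-\rho\le1+u+2v-\rho'$. Given (ii), reduce $u$ and $v$ until equality holds, and apply Theorem 3 with $b=\rho'$ and $m=1$. □

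Thus no single recursion with bounded amplification and influence attains all the rates in Cheng and Serfling's hierarchy. Suppose such a recursion attains Nadaraya's rate $n^{-4/5}$ at one interior density of $\Sigma(1,\infty)$. Its maximal MISE on that class is then at least of order $n^{-3/5}$, in place of $n^{-2/3}$. Theorem 2 attains this pair of rates with $\Lambda_n=1$ and logarithmic influence. To recover $n^{-2/3}$, the product $\Lambda_n\kappa_n^2$ must be at least of order $n^{1/15}$. Similarly, with bounded amplification and influence, the Watson–Leadbetter rate at the Cauchy density forces a maximal MISE of order at least $(n\log n)^{-1/2}$ on $\Sigma(1,1)$.

These bounds concern recursions whose only memory is the estimate, as in (1.1). A procedure with auxiliary storage may have $\Lambda_n=\infty$ and is then not restricted. The estimator of Theorem 3 serves to prove sharpness and is not proposed for practical use. We have not determined the best dependence on polynomially growing influence when $\beta<1/4$ or $q<\infty$, although Theorems 1 and 2 hold in those cases.
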